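# The Limits of Dual Tractability in Robust Semi-Definite Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar and Li showed that, under spectral norm uncertainty, the optimistic dual of an uncertain semi-definite program is a single semi-definite program. They asked for which other uncertainty sets it is tractable. We prove, in two general settings, that their construction is essentially the best possible unless P = NP. Accuracy is measured by the factor by which the uncertainty sets are enlarged.

When the $m\times m$ data matrices range over Frobenius norm balls, their program estimates the dual best value within the factor $\sqrt m$. We show that the factor $m^{1/2-\varepsilon}$ is NP-hard for every small $\varepsilon>0$, although the robust counterpart remains an explicit semi-definite program. The exponent $1/p$ is optimal in the same sense for Schatten $p$-norms with $2\le p<\infty$. When each data matrix is perturbed by an arbitrary image $P^T\mathcal UP$ of a fixed compact convex set $\mathcal U\ni0$, we find the exact threshold. It is the least $\kappa\ge1$ for which $\kappa\mathcal U$ contains an upper and a lower bound of $\mathcal U$ in the semi-definite order.

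The proofs reduce directly from 3-SAT and do not use the PCP theorem. They also show that it is NP-hard to tell whether a linear system has an $m\times m$ positive semi-definite solution of rank one, or only such solutions of rank at least $m^{1-\varepsilon}$.

**Key words.** Robust optimization, semi-definite programming under uncertainty, optimistic counterpart, hardness of approximation, rank minimization.

**AMS subject classification.** 90C22, 90C46, 90C60, 68Q17

## 1 Introduction

Let $S^m$ be the space of real symmetric $m\times m$ matrices, with inner product $\langle A,F\rangle=\mathrm{Tr}(AF)$ and Frobenius norm $\|\cdot\|_2$. Consider the semi-definite linear program (SDP)

$$(UP)\qquad \inf_{x\in\mathbb R^n}\Big\{c^Tx: A_0+\sum_{i=1}^n x_iA_i\succeq0\Big\},$$

in which each $A_i$ is only known to lie in $\mathcal V_i(\rho)=\overline A_i+\rho\,\mathcal U_i$. Here $\mathcal U_i\subset S^m$ is compact and convex, $0\in\mathcal U_i$, and $\rho\ge0$ is the uncertainty level. The *robust counterpart* is

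$$(RP_\rho)\qquad \inf_{x\in\mathbb R^n}\Big\{c^Tx: A_0+\sum_{i=1}^n x_iA_i\succeq0,\ \ \forall A_i\in\mathcal V_i(\rho)\Big\},$$

and the *optimistic counterpart* of the Lagrangian dual is

$$(ODP_\rho)\qquad v(\rho):=\sup_{A_i\in\mathcal V_i(\rho)}\ \sup_{F\succeq0}\{-\langle A_0,F\rangle:\langle A_i,F\rangle=c_i,\ i=1,\dots,n\}.$$

The *robust Slater condition* asks for one $x$ at which all the constraint matrices of $(RP_\rho)$ are positive definite. Under it, the dual best value $v(\rho)$ is the supremum of the optimal values of the individual instances of (UP).

Beck and Ben-Tal [4] introduced the principle that primal worst equals dual best. Jeyakumar and Li [15] showed that, for SDPs under the robust Slater condition, it holds for all $c$ exactly when the *characteristic cone*

$$\bigcup_{A_i\in\mathcal V_i(\rho)}\{(-\langle A_1,F\rangle,\dots,-\langle A_n,F\rangle,\langle A_0,F\rangle+r):F\succeq0,\ r\ge0\}$$

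is convex. For spectral norm balls of radii $\theta_i$, they reduced $(ODP_1)$ to the single program

$$(SD)\qquad \sup_{F\succeq0}\{-\langle A_0^-,F\rangle:\langle A_i^-,F\rangle\le c_i\le\langle A_i^+,F\rangle,\ i=1,\dots,n\},$$

with $A_i^\pm=\overline A_i\pm\theta_iI_m$. They closed by asking how far this "dual tractability" extends.

Work on tractability has mostly concerned the primal side. Examples are the matrix cube theorem [5, 12] and the bounds on the radius of robust feasibility in [11]. For packing linear programs, the gap between static and adjustable solutions is studied in [6], and a logarithmic hardness bound is proved in [3]. Hardness results for related norm maximization problems appear in [7, 8, 9]. We know of no earlier inapproximability result for $(ODP_\rho)$ under matrix norm uncertainty.

As in [5], we measure accuracy through the uncertainty level. A number *estimates the dual best value within the factor* $\alpha\ge1$ if it lies between $v(1)$ and $v(\alpha)$. For a class of problems, we say that *the factor $\alpha$ is NP-hard* if, for some constant $\gamma>0$, it is NP-hard to distinguish

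$$v(1)\ge0\qquad\text{from}\qquad v(\alpha)\le-\gamma,$$

even for rational data satisfying the robust Slater condition at every level. Unless P = NP, no polynomial-time algorithm then finds an estimate within the factor $\alpha$, even with additive error $\gamma/3$.

We first treat balls of a unitarily invariant norm. The robust counterpart is the same SDP for all these norms, but the dual best value is NP-hard to compute for every one of them except the spectral norm. For the Schatten $p$-norm with $2\le p<\infty$, the program (SD) achieves the factor $m^{1/p}$, and the factor $m^{1/p-\varepsilon}$ is NP-hard.

Second, we fix a compact convex set $\mathcal U\ni0$ and let $\mathcal U_i=P_i^T\mathcal UP_i$, where the matrices $P_i$ are part of the input. We find a constant $\kappa(\mathcal U)\in[1,\infty]$ such that every smaller constant factor is NP-hard. When $\kappa(\mathcal U)$ is finite, a program of the form (SD) achieves it. It follows that, in this model, either strong duality always holds under the robust Slater condition and the optimistic counterpart is an SDP, or the optimistic counterpart is NP-hard.

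Both results come from one reduction. It produces a dual feasible set that contains a rank-one matrix of zero cost if a given formula is satisfiable. If the formula is unsatisfiable, every matrix of small cost in the set has almost the least Frobenius norm that its trace allows.

The paper is arranged as follows. Section 2 proves this gap theorem. Section 3 treats norm uncertainty, and Section 4 treats uncertainty of fixed shape. Section 5 lists open questions. The Appendix constructs the pseudorandom sets used in Section 2.

## 2 A Gap Theorem for Dual Feasible Sets

In this Section, we work with real functions on $\mathbb F_2^N$. For $a\in\mathbb F_2^N$, let $\chi_a(z)=(-1)^{a\cdot z}$. We also regard the coordinate $z_i=(1-\chi_{e_i})/2$ as a real function.

For $\mathcal T\subseteq\mathbb F_2^N$, let $V_{\mathcal T}=\mathrm{span}\{\chi_a:a\in\mathcal T\}$. We write $f\le_{\mathcal T}g$ if $g-f$ is a sum of squares of elements of $V_{\mathcal T}$. These are the sparse sums of squares of [10]. A linear functional $\Lambda$ is *$\mathcal T$-positive* if $\Lambda(f^2)\ge0$ for all $f\in V_{\mathcal T}$, that is, if $(\Lambda(\chi_{a+b}))_{a,b\in\mathcal T}\succeq0$. For a list $\mathcal S$ of vectors, with repetitions allowed, put

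$$\beta_{\mathcal S}=\frac1{|\mathcal S|}\sum_{a\in\mathcal S}\chi_a .$$

We need a list with $|\beta_{\mathcal S}(z)|\le\delta$ for all $z\ne0$. Both the list and a sum-of-squares certificate of this bound must have size close to $\delta^{-2}$. The next proposition, proved in the Appendix, provides them.

**Proposition 2.1. (Certified Small Bias)** *Let $\varepsilon>0$. There are arbitrarily large integers $k$ with the following property. For all large $N$, one can construct, in time polynomial in $N$, a list $\mathcal S$ and a set $\mathcal T$ in $\mathbb F_2^N$, each of size at most $N^{(2+\varepsilon)k}$, such that*

$$z_i\,\beta_{\mathcal S}^2\le_{\mathcal T}\delta^2,\quad i=1,\dots,N,\qquad\text{where }\delta=N^{-k}.\tag{2.1}$$

Let $\varphi$ be a 3-SAT formula in $z_1,\dots,z_N$, with three distinct variables in each clause. By adding unused variables, we may assume that $N$ exceeds any given constant and that there are at most $N$ clauses. Let $f_C$ be the indicator function of the assignments violating the clause $C$, and let $f_\varphi=\sum_Cf_C$.

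Let $\mathcal B$ be the set of vectors with at most three nonzero coordinates. Fix $\mathcal S$ and $\mathcal T$ satisfying (2.1), and a set

$$\mathcal I\supseteq\mathcal T\cup(\mathcal S+\mathcal B)\cup\mathcal B.\tag{2.2}$$

For an $\mathcal I$-positive functional $\Lambda$, define a linear functional $\Lambda'$ by $\Lambda'(\chi_a)=\Lambda(\chi_a)^2$. It is $\mathcal I$-positive by the Schur product theorem. Put

$$\pi(\Lambda)=\Lambda'(\beta_{\mathcal S}^2)^{1/2}=\Big(\frac1{|\mathcal S|^2}\sum_{a,b\in\mathcal S}\Lambda(\chi_{a+b})^2\Big)^{1/2}.$$

If $\Lambda$ is the expectation over a random assignment, then $\pi(\Lambda)^2$ is within $\delta^2$ of the probability that two independent samples coincide. The next lemma shows that a large value of $\pi(\Lambda)$ yields an assignment even when $\Lambda$ is only $\mathcal I$-positive. Its last step is the successive measurement argument used for entangled games in [16].

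**Lemma 2.1.** *Suppose that $\varphi$ is unsatisfiable. If $\Lambda$ is $\mathcal I$-positive and $\Lambda(1)=1$, then*

$$\pi(\Lambda)\le2\Lambda(f_\varphi)+64N^3\delta .$$

*Proof.* Write $\pi=\pi(\Lambda)$, and let $\|\cdot\|$ be the Frobenius norm in this proof. For a function $f$, set

$$M[f]=\frac1{|\mathcal S|}\big(\Lambda(f\chi_a\chi_b)\big)_{a,b\in\mathcal S},\qquad M=M[1].$$

Then $\|M[\chi_a]\|^2=\Lambda'(\chi_a\beta_{\mathcal S}^2)$ for every $a$. In particular, $\|M\|=\pi$.

Suppose that $f$ takes values in $\{0,1\}$ and depends on at most three coordinates. Then $f=f^2$ and $f\in V_{\mathcal B}$. By (2.2), $M[f]\succeq0$, and so

$$\|M[f]\|\le\mathrm{Tr}\,M[f]=\Lambda(f).\tag{2.3}$$

[**Near orthogonality**]. Fix $i$, and put $X=M[z_i]$, $Y=M[1-z_i]$ and $Z=X-Y$. Applying $\Lambda'$ to (2.1) gives

$$2\langle X,Y\rangle=\tfrac12\big(\|M\|^2-\|M[\chi_{e_i}]\|^2\big)=\Lambda'(z_i\beta_{\mathcal S}^2)\le\delta^2 .$$

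Let $Z_+$ and $Z_-$ be the positive and negative parts of $Z$, and let $\Theta=(X+Y-|Z|)/2$. Then $X=Z_++\Theta$ and $Y=Z_-+\Theta$. As $X,Y\succeq0$, we have $\langle X+Y,|Z|\rangle\ge\langle X-Y,Z\rangle=\|Z\|^2$. Hence

$$4\|\Theta\|^2\le\|X+Y\|^2-\|Z\|^2=4\langle X,Y\rangle,$$

and so $\|\Theta\|\le\delta$. Let $Q_i^1$ be the orthogonal projection onto the range of $Z_+$, and let $Q_i^0=I-Q_i^1$. Then $\|Q_i^0X\|\le\delta$ and $\|Q_i^1Y\|\le\delta$.

[**Approximate conditioning**]. Put $\eta=\sqrt{\delta\pi}$. If $0\preceq K\preceq X$, then

$$\|Q_i^0K\|^2=\langle K^{1/2}Q_i^0K^{1/2},K\rangle\le\|Q_i^0KQ_i^0\|\,\|K\|\le\|Q_i^0XQ_i^0\|\,\|M\|\le\eta^2 .$$

Here we used that the Frobenius norm is monotone on positive semi-definite matrices. Likewise, $\|Q_i^1K\|\le\eta$ if $0\preceq K\preceq Y$.

Now let $f$ take values in $\{0,1\}$ and depend on at most two coordinates. For $b\in\{0,1\}$, put $f_b=f\cdot\mathbf 1[z_i=b]$. Then $0\preceq M[f_1]\preceq X$ and $0\preceq M[f_0]\preceq Y$. So

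$$\|Q_i^bM[f]-M[f_b]\|=\|Q_i^bM[f_{1-b}]-Q_i^{1-b}M[f_b]\|\le2\eta.\tag{2.4}$$

The matrix $R_i=Q_i^0-Q_i^1$ is symmetric and orthogonal. By (2.4), $R_iM[f]$ is within $4\eta$ of the symmetric matrix $M[f_0]-M[f_1]$. Taking transposes, we obtain

$$\|R_iM[f]-M[f]R_i\|\le8\eta.\tag{2.5}$$

[**Rounding**]. Give the assignment $z$ the weight $\|Q_N^{z_N}\cdots Q_1^{z_1}M\|^2$. Summing over $z_N,\dots,z_1$ in turn shows that the total weight is $\pi^2$.

For any matrices $U$ and $K$, the parallelogram law gives

$$\|UQ_i^0K\|^2+\|UQ_i^1K\|^2=\tfrac12\big(\|UK\|^2+\|UR_iK\|^2\big).$$

So the weight of the assignments violating a clause $C$ is an average of numbers $\|O_N\cdots O_1M\|^2$. Here $O_i\in\{I,R_i\}$ for variables outside $C$. For the three variables of $C$, $O_i$ is the projection belonging to the violating value. The factors applied after the third projection are orthogonal and can be dropped.

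Apply the remaining factors one at a time, using (2.4) for a projection and (2.5) for $R_i$. Each factor is a contraction. Hence $O_j\cdots O_1M$ is within $8j\eta$ of $M[f]U$, where $U$ is orthogonal and $f$ is the indicator of the violating values met so far. Before the last step, $f$ depends on at most two coordinates. After it, $f=f_C$. By (2.3), the assignments violating $C$ have weight at most $(\Lambda(f_C)+8N\eta)^2$.

Every assignment violates one of the at most $N$ clauses. Therefore

$$\pi\le\Big(\sum_C(\Lambda(f_C)+8N\eta)^2\Big)^{1/2}\le\Lambda(f_\varphi)+8N^{3/2}\sqrt{\delta\pi}\le\Lambda(f_\varphi)+\frac\pi2+32N^3\delta,$$

and the conclusion follows. □

**Theorem 2.1. (Gap Theorem)** *Let $0<\varepsilon<1/2$. There is a polynomial-time algorithm that maps a 3-SAT formula $\varphi$ to a rational subspace $\mathcal L\subseteq S^m$, containing a positive definite matrix, and a rational matrix $W\succeq0$, such that the following hold.*

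(i) *If $\varphi$ is satisfiable, then $\mathcal L$ contains a rank-one matrix $F\succeq0$ with $\langle W,F\rangle=0$.*

(ii) *If $\varphi$ is unsatisfiable, then every $F\in\mathcal L$ with $F\succeq0$ satisfies*
$$\|F\|_2\le m^{-1/2+\varepsilon}\,\mathrm{Tr}F+\langle W,F\rangle .$$

*The order $m$ can be taken larger than any given constant.*

*Proof.* [**Construction**]. Apply Proposition 2.1 with $k\ge4/\varepsilon$, take equality in (2.2), and let $m=|\mathcal I|$. Then $N\le m\le N^{(2+\varepsilon)k+4}$.

For $a\in\mathcal I$, let $q_a$ be the relative frequency of $a$ in $\mathcal S$. Put $d_a=1+\lfloor m\sqrt{q_a}\rfloor$ and $\tau=\sum_ad_a^2$. Then $\tau\ge m^2$ and $d_a^2\le2(1+m^2q_a)$. Define

$$\mathcal L=\{(d_ad_b\Lambda(\chi_{a+b}))_{a,b\in\mathcal I}:\Lambda\text{ a linear functional}\}.$$

This subspace is cut out by the polynomially many equations stating that $F_{ab}/(d_ad_b)$ depends only on $a+b$. It contains $\mathrm{diag}(d_a^2)$.

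Write $f_C=\sum_aw_C(a)d_a\chi_a$, and put $W=4\tau\sum_Cw_Cw_C^T$. If $F\in\mathcal L$ corresponds to $\Lambda$, then $\mathrm{Tr}F=\tau\Lambda(1)$. Since $f_C^2=f_C$, we also have $\langle W,F\rangle=4\tau\Lambda(f_\varphi)$.

[**Satisfiable case**]. Take $\Lambda$ to be evaluation at a satisfying assignment. This gives (i).

[**Unsatisfiable case**]. Let $F\in\mathcal L$ be nonzero and positive semi-definite, and scale it so that $\Lambda(1)=1$. Then $\Lambda$ is $\mathcal I$-positive, and $|\Lambda(\chi_{a+b})|\le1$ for $a,b\in\mathcal I$. Hence

$$\|F\|_2^2\le4\sum_{a,b\in\mathcal I}(1+m^2q_a)(1+m^2q_b)\Lambda(\chi_{a+b})^2\le4\big(m^2+2m^3+m^4\pi(\Lambda)^2\big).$$

By Lemma 2.1,

$$\|F\|_2\le\tau\big(2\pi(\Lambda)+4m^{-1/2}\big)\le\langle W,F\rangle+\big(128N^{3-k}+4m^{-1/2}\big)\mathrm{Tr}F .$$

Since $k\ge4/\varepsilon$, we have $k-3>(\frac12-\varepsilon)((2+\varepsilon)k+4)$. So the coefficient of $\mathrm{Tr}F$ is at most $m^{-1/2+\varepsilon}$ for large $N$. □

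The exponent cannot be improved, because $\|F\|_2\ge m^{-1/2}\mathrm{Tr}F$ for every $F\in S^m$.

**Corollary 2.1. (Rank Minimization)** *Let $0<\varepsilon<1$. Given rational linear equations in $X\in S^m$ that have a solution $X\succeq0$, it is NP-hard to distinguish whether some such solution has rank one or all of them have rank at least $m^{1-\varepsilon}$.*

*Proof.* Apply Theorem 2.1 with $\varepsilon/4$, and call the resulting order $m_0$. Require that $X=\mathrm{diag}(F,tI_{m_0})$, $F\in\mathcal L$, $\langle W,F\rangle=0$ and $\mathrm{Tr}X=1$. There is always a solution with $F=0$. In case (i) there is a solution of rank one.

In case (ii), a solution with $t>0$ has rank at least $m_0$. If $t=0$, then $1=(\mathrm{Tr}F)^2\le\mathrm{rank}(F)\|F\|_2^2$. So the rank is always at least $m_0^{1-\varepsilon/2}$, which exceeds $(2m_0)^{1-\varepsilon}$ for large $m_0$. □

For comparison, the sparsity bound of [2], applied to diagonal matrices, excludes the factor $2^{\log^{1-\varepsilon}m}$ unless NP has quasi-polynomial time algorithms.

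## 3 Dual Tractability under Norm Uncertainty

In this Section, we replace the spectral norm of [15] by other norms. We first record what the program (SD) achieves in general. The argument is that of [15, Theorem 3.1], and the use of a dominating scenario goes back to Soyster [20].

**Proposition 3.1.** *Suppose that $A_i^\pm\in\mathcal V_i(\kappa)$ and that $A_i^-\preceq A\preceq A_i^+$ for all $A\in\mathcal V_i(1)$, $i=0,\dots,n$. Then $v(1)\le\mathrm{val}(SD)\le v(\kappa)$.*

*Proof.* If $(A_0,\dots,A_n,F)$ is feasible for $(ODP_1)$, then $F$ is feasible for (SD) with no smaller objective value. Conversely, let $F$ be feasible for (SD). Take $A_0=A_0^-$, and for $i\ge1$ take $A_i$ on the segment from $A_i^-$ to $A_i^+$ with $\langle A_i,F\rangle=c_i$. This is feasible for $(ODP_\kappa)$ and has the same objective value. □

Let $\|\cdot\|$ be a unitarily invariant norm, given for all matrix sizes by one symmetric gauge function of the singular values. Put $\nu(k)=\|I_k\|$, and normalize the norm so that $\nu(1)=1$. Then

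$$\|\Delta\|_{\rm spec}\le\|\Delta\|\le\nu(m)\|\Delta\|_{\rm spec},\qquad\Delta\in S^m.\tag{3.1}$$

For the Schatten $p$-norm, $\nu(k)=k^{1/p}$. Consider **norm uncertainty**:

$$\mathcal U_i=\{\Delta\in S^m:\|\Delta\|\le\theta_i\},\qquad\theta_i\ge0 .$$

For a unit vector $y$, the values $y^T\Delta y$ with $\Delta\in\mathcal U_i$ fill the interval $[-\theta_i,\theta_i]$. So, for every such norm, the constraint of $(RP_\rho)$ is

$$\overline A_0+\sum_{i=1}^nx_i\overline A_i\succeq\rho\Big(\theta_0+\sum_{i=1}^n\theta_i|x_i|\Big)I_m ,$$

and the robust counterpart is an explicit SDP.

**Theorem 3.1. (Norm Uncertainty)** *Under norm uncertainty, the following statements hold.*

(i) *Let $A_i^\pm=\overline A_i\pm\theta_iI_m$ and $r=\min\{m,\lfloor\sqrt{2n+4}\rfloor\}$. Then $v(1)\le\mathrm{val}(SD)\le v(\nu(r))$.*

(ii) *For the Schatten $p$-norm with $1\le p<\infty$, put $\bar p=\max\{p,2\}$. For each $\varepsilon\in(0,1/\bar p)$, the factor $m^{1/\bar p-\varepsilon}$ is NP-hard.*

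(iii) *For every unitarily invariant norm, each constant factor $\alpha$ with $1\le\alpha<\sup_k\nu(k)$ is NP-hard. This supremum exceeds one unless the norm is the spectral norm.*

*Statements* (ii) *and* (iii) *hold even if only $A_0$ is uncertain and the dual is strictly feasible.*

*Proof.* (i) The first inequality follows from (3.1) and Proposition 3.1. For the second, let $F$ be feasible for (SD). A system of $h$ linear equations with a positive semi-definite solution has one whose rank $j$ satisfies $j(j+1)/2\le h$ [17]. So we may assume that $F$ has rank at most $r$, without changing $\mathrm{Tr}F$ or any $\langle\overline A_i,F\rangle$.

Let $\Pi$ be the projection onto the range of $F$. Then $\|\Pi\|\le\nu(r)$ and $\langle\Pi,F\rangle=\mathrm{Tr}F$. Take $A_0=\overline A_0-\theta_0\Pi$ and $A_i=\overline A_i+s_i\theta_i\Pi$, with $s_i\in[-1,1]$ chosen so that $\langle A_i,F\rangle=c_i$. This is feasible for $(ODP_{\nu(r)})$ and has the same objective value.

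(ii) Take $\mathcal L$ and $W$ from Theorem 2.1 with parameter $\varepsilon/2$. Let $H_1,H_2,\dots$ be a rational basis of $\mathcal L^\perp$, and consider

$$\inf_{t,x}\Big\{t:(I_m+m^2W+\rho\Delta)+tI_m+\sum_ix_iH_i\succeq0\Big\},\qquad\|\Delta\|\le1.\tag{3.2}$$

The robust Slater condition holds at every level, and the dual is strictly feasible. With $\|\cdot\|_*$ denoting the dual norm,

$$v(\rho)=\max\{\rho\|F\|_*-1-m^2\langle W,F\rangle:F\in\mathcal L,\ F\succeq0,\ \mathrm{Tr}F=1\}.$$

Every feasible $F$ has $\|F\|_*\le1$, with equality if it has rank one. So $v(1)=0$ when $\varphi$ is satisfiable.

Suppose that $\varphi$ is unsatisfiable and $\rho\le m$. If $\langle W,F\rangle\ge1/m$, the objective value is at most $-1$. Otherwise,

$$\|F\|_2\le\zeta:=2m^{-1/2+\varepsilon/2}.$$

For $p\ge2$, Hölder's inequality and $\mathrm{Tr}F=1$ give $\|F\|_*\le\|F\|_2^{2/p}$. For $p\le2$, we have $\|F\|_*\le\|F\|_2$. In both cases $\|F\|_*\le2m^{-1/\bar p+\varepsilon/2}$. Hence

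$$v(m^{1/\bar p-\varepsilon})\le-1+2m^{-\varepsilon/2}\le-\tfrac12$$

for large $m$.

(iii) Use (3.2) with $\varepsilon=1/2$, and fix $k$ with $\nu(k)>\alpha$. If $\|\Delta\|\le1$, the singular values of $\Delta$ satisfy $s_1\le1$ and $s_k\le1/\nu(k)$. For feasible $F$ with $\|F\|_2\le\zeta$, von Neumann's trace inequality then gives $\|F\|_*\le\sqrt k\,\zeta+1/\nu(k)$. So, in the unsatisfiable case,

$$v(\alpha)\le-1+\alpha/\nu(k)+\alpha\sqrt k\,\zeta,$$

which is below a negative constant for large $m$. Finally, if $\nu\equiv1$, then (3.1) shows that the norm is the spectral norm. □

For $2\le p<\infty$, parts (i) and (ii) match. Since $n\le m^2$ in (3.2), they also match in terms of the number of variables, where the optimal exponent is $1/(2p)$.

**Remark 3.1. (Distance to infeasibility)** Take the Frobenius norm and set $t=0$ and $\rho=0$ in (3.2). The perturbations of the constant term that make this matrix inequality infeasible have infimal norm $\min_F(1+m^2\langle W,F\rangle)/\|F\|_2$, where $F$ ranges over the dual feasible set. This equals $1$ in the satisfiable case and is at least $1/\zeta$ otherwise. So this distance is NP-hard to approximate within $m^{1/2-\varepsilon}$ in the ordinary multiplicative sense.

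## 4 Dual Tractability under Uncertainty of Fixed Shape

In this Section, we fix a compact convex set $\mathcal U\subset S^\mu$ with $0\in\mathcal U$. A problem has **uncertainty of shape $\mathcal U$** if

$$\mathcal U_i=\{P_i^TBP_i:B\in\mathcal U\},\qquad i=0,\dots,n,$$

where the $\mu\times m$ matrices $P_i$ are arbitrary and belong to the input. The choice $P_i=0$ makes $A_i$ certain. Define

$$\kappa(\mathcal U)=\inf\{t\ge1:\exists\,G_\pm\in t\,\mathcal U\text{ with }G_-\preceq B\preceq G_+\text{ for all }B\in\mathcal U\}.$$

By compactness, the infimum is attained when it is finite.

**Lemma 4.1.** *Let $1\le\alpha<\kappa(\mathcal U)$. There are a sign $\sigma\in\{\pm1\}$, an integer $r\ge1$ and vectors $y_l\in\mathbb Q^\mu$, $l\in\mathbb F_2^r$, such that the function $h(\Sigma)=\max_{B\in\mathcal U}\langle\sigma B,\Sigma\rangle$ satisfies*

$$\alpha\,h\Big(\sum_ly_ly_l^T\Big)<\sum_lh(y_ly_l^T).\tag{4.1}$$

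*Proof.* For one of the two signs, no element of $\alpha\sigma\mathcal U$ is an upper bound of $\sigma\mathcal U$. So the compact sets $\{G\in\alpha\sigma\mathcal U:y^TGy\ge h(yy^T)\}$, $y\in\mathbb R^\mu$, have empty intersection. Hence there are finitely many $y_l$ with

$$\max_{G\in\alpha\sigma\mathcal U}\ \min_l\ \big(y_l^TGy_l-h(y_ly_l^T)\big)<0 .$$

By the minimax theorem, a fixed convex combination of these differences is negative for all $G\in\alpha\sigma\mathcal U$. Absorbing the square roots of the weights into the $y_l$ gives (4.1). Adding zero vectors and making a small rational perturbation both preserve (4.1). □

**Theorem 4.1. (Exact Threshold)** *Under uncertainty of shape $\mathcal U$, the following statements hold.*

(i) *If $\kappa(\mathcal U)<\infty$ and $G_\pm$ attain it, then (SD) with $A_i^\pm=\overline A_i+P_i^TG_\pm P_i$ estimates the dual best value within the factor $\kappa(\mathcal U)$.*

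(ii) *Every constant factor $\alpha$ with $1\le\alpha<\kappa(\mathcal U)$ is NP-hard.*

*Proof.* Part (i) is Proposition 3.1. We prove (ii).

[**Local test**]. Take $\sigma$, $r$, $y_l$ and $h$ from Lemma 4.1. Choose rational numbers $g_l\le h(y_ly_l^T)$ whose sum still exceeds the left side of (4.1). For $\xi\in\mathbb R^{2^r}$, put

$$\psi_\rho(\xi)=\rho\,h\Big(\sum_l\xi_ly_ly_l^T\Big)-\sum_l\xi_lg_l .$$

Then $\psi_1\ge0$ at every coordinate unit vector. At the uniform vector $\bar\xi=(2^{-r},\dots,2^{-r})$, we have $\psi_\alpha(\bar\xi)=-4\gamma$ for some $\gamma>0$. As $\psi_\alpha$ is Lipschitz, there is a positive integer $K$ with

$$\psi_\alpha(\xi)\le-2\gamma+K\|\xi-\bar\xi\|_2^2\qquad\text{for all }\xi.\tag{4.2}$$

None of these data depend on the formula $\varphi$.

[**Construction**]. Apply Proposition 2.1 with $\varepsilon=1$ and $k\ge4$. Let $\mathcal I$ consist of the right side of (2.2) and all sums of at most $r$ members of $\mathcal S$. Let $H_1,H_2,\dots$ be a rational basis of the orthogonal complement of the space of matrices $F_\Lambda=(\Lambda(\chi_{a+b}))_{a,b\in\mathcal I}$.

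For $u=(a_1,\dots,a_r)\in\mathcal S^r$, let $l_u(z)=(a_1\cdot z,\dots,a_r\cdot z)$, and define $\xi_u\in\mathbb R^{2^r}$ by

$$\xi_{u,l}=\Lambda(\mathbf 1[l_u=l])=2^{-r}\sum_{\iota\in\mathbb F_2^r}(-1)^{\iota\cdot l}\Lambda(\chi_{\iota_1a_1+\dots+\iota_ra_r}).\tag{4.3}$$

The components of the map $z\mapsto y_{l_u(z)}$ lie in $V_{\mathcal I}$. Let $P_u$ be the $\mu\times|\mathcal I|$ matrix of their coefficients. Then $P_uF_\Lambda P_u^T=\sum_l\xi_{u,l}\,y_ly_l^T$. Choose rational symmetric matrices $\Phi_u$ and $W$ with

$$\langle\Phi_u,F_\Lambda\rangle=\sum_l\xi_{u,l}\,g_l,\qquad\langle W,F_\Lambda\rangle=2K|\mathcal S|^r\Lambda(f_\varphi).$$

Consider the problem of minimizing $t$ subject to $0\le x_u\le1$ for $u\in\mathcal S^r$ and

$$W+\frac t{|\mathcal I|}I+\sum_ix_i'H_i+\sum_ux_u\big(\Phi_u-\sigma\rho P_u^TB_uP_u\big)\succeq0,\qquad B_u\in\mathcal U .$$

Write the bounds as a diagonal block and use $-\sigma x_u$ as variables. The problem then has uncertainty of shape $\mathcal U$. It has polynomial size, and it satisfies the robust Slater condition at every level.

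In the dual, the variables $t$ and $x_i'$ force the main block to be $F_\Lambda$ with $\Lambda(1)=1$. Optimizing over the multipliers of the bounds and over the $B_u$ gives

$$v(\rho)=\max\Big\{\sum_u\min\{0,\psi_\rho(\xi_u)\}-2K|\mathcal S|^r\Lambda(f_\varphi):\Lambda\text{ is }\mathcal I\text{-positive},\ \Lambda(1)=1\Big\}.$$

[**Satisfiable case**]. Let $\Lambda$ be evaluation at a satisfying assignment. Each $\xi_u$ is then a coordinate unit vector, so $v(1)\ge0$.

[**Unsatisfiable case**]. For $b\in\mathcal I$, the Cauchy–Schwarz inequality for $\Lambda'$ gives

$$\frac1{|\mathcal S|}\sum_{a\in\mathcal S}\Lambda(\chi_{a+b})^2=\Lambda'(\chi_b\beta_{\mathcal S})\le\pi(\Lambda).$$

For each $\iota\ne0$ in (4.3), apply this to one $a_j$ with $\iota_j=1$, keeping the others fixed. By Parseval's identity, the average of $\|\xi_u-\bar\xi\|_2^2$ over $u$ is at most $\pi(\Lambda)$. Now (4.2) and Lemma 2.1 give

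$$\sum_u\psi_\alpha(\xi_u)\le|\mathcal S|^r\big(-2\gamma+2K\Lambda(f_\varphi)+64K/N\big).$$

So $v(\alpha)\le-\gamma$ for large $N$. □

**Corollary 4.1. (Dichotomy)** *For a fixed shape $\mathcal U$, exactly one of the following holds.*

(i) *The set $\mathcal U$ has a least and a greatest element in the semi-definite order. For every problem of this shape, $(ODP_1)$ is equivalent to (SD), and primal worst equals dual best under the robust Slater condition.*

(ii) *The set $\mathcal U$ lacks one of these elements. Strong duality fails for some problem of this shape that satisfies the robust Slater condition, and some factor $\alpha>1$ is NP-hard.*

*Proof.* The two elements exist exactly when $\kappa(\mathcal U)=1$. In that case Proposition 3.1 applies with $\kappa=1$. The characteristic cone consists of the points $(-s_1,\dots,-s_n,s_0)$ for which some $F\succeq0$ satisfies $\langle A_i^-,F\rangle\le s_i\le\langle A_i^+,F\rangle$ for $i\ge1$ and $s_0\ge\langle A_0^-,F\rangle$. This set is convex, so [15, Theorem 2.3] gives strong duality.

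If $\kappa(\mathcal U)>1$, the hardness follows from Theorem 4.1. Apply Lemma 4.1 with $\alpha=1$, put $\Sigma=\sum_ly_ly_l^T$, and consider

$$\inf_{X\in S^\mu,\ x\ge1}\{\langle\Sigma,X\rangle:X-x\sigma B\succeq0\},\qquad B\in\mathcal U .$$

The robust Slater condition holds. Every robust feasible point has objective value at least $\sum_lh(y_ly_l^T)$. Each single instance has the feasible point $(\sigma B,1)$, so $v(1)\le h(\Sigma)$. By (4.1), there is a gap. □

**Example 4.1.** The threshold is easily computed for the standard shapes.

(a) *Norm balls.* An upper bound $G_+$ of the unit ball of a unitarily invariant norm satisfies $G_+\succeq I_\mu$. So $\kappa=\nu(\mu)$, which is $\sqrt\mu$ for the Frobenius norm.

(b) *Interval matrices.* Let $\mathcal U=\{B:|B_{jk}|\le1\}$. An upper bound satisfies $y^TG_+y\ge\mu^2$ for all $y\in\{\pm1\}^\mu$, and hence $\mathrm{Tr}\,G_+\ge\mu^2$. As $\pm\mu I_\mu$ are bounds, $\kappa=\mu$.

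(c) *One uncertain parameter.* Let $\mathcal U=\{tG:|t|\le1\}$. Then $\kappa=1$ if $G$ is positive or negative semi-definite. If $G$ is indefinite, then $\kappa=\infty$, and every constant factor is NP-hard.

(d) *Diagonal ellipsoids.* For $\mathcal U=\{\mathrm{diag}(u):\|u\|_2\le1\}$, we have $\kappa=\sqrt\mu$.

**Remark 4.1. (Comparison with a known statement)** Proposition 4.1 in the preprint version of [15] asserts that the characteristic cone is convex for affinely parameterized data with positive semi-definite generators. This needs a further hypothesis on the parameter sets. Take $A_0=0$, $A_1=\mathrm{diag}(u_1,u_2)$ with $\|u\|_2\le1$, $A_2=\mathrm{diag}(1,0)$ and $A_3=\mathrm{diag}(0,1)$. The cone contains $(1,-1,0,0)$ and $(1,0,-1,0)$, but not their sum. We have not used that proposition.

## 5 Conclusion and Further Research

We have compared the program (SD) with all polynomial-time methods for estimating the dual best value. Unless P = NP, it attains the optimal exponent under Schatten norm uncertainty with $2\le p<\infty$. It also attains the optimal constant for every fixed shape that admits a constant factor. In the fixed-shape model, the shapes with a tractable optimistic counterpart are then exactly those for which the robust Slater condition guarantees strong duality.

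For $1\le p<2$, we have only located the optimal exponent between $1/2$ and $1/p$. A version of Theorem 2.1 with the bound $m^{-1+\varepsilon}\,\mathrm{Tr}F$ on the largest eigenvalue would close this gap. Our hard instances use general semi-definite constraints, so they also leave open the corresponding exponents for second-order cone programs.

## Appendix: Small Bias with Short Certificates

In this appendix, we prove Proposition 2.1. The lists come from the expander codes of Tanner, Sipser and Spielman [19], followed by sums along expander walks. The device of making several consecutive steps independent is taken from Ta-Shma's almost optimal construction [21]. Sum-of-squares proofs of distance for such codes have been used for list decoding [14, 18]. The additional requirement here is that the Fourier support of the whole certificate be nearly as small as the list.

We use three rules.

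(R1) If $f\ge_{\mathcal T}0$ and $g\ge_{\mathcal T'}0$, then $fg\ge_{\mathcal T+\mathcal T'}0$.

(R2) If $\mathcal T$ is a subspace and $f\in V_{\mathcal T}$ is pointwise nonnegative, then $f\ge_{\mathcal T}0$. Indeed, $\sqrt f\in V_{\mathcal T}$.

(R3) If $\Lambda(f)\ge0$ for all $\mathcal T$-positive $\Lambda$, then $f\ge_{\mathcal T}0$. This follows by separation. The cone of sums of squares is closed, because the mean of $\sum X_{ab}\chi_a\chi_b$ is $\mathrm{Tr}X$.

For a regular undirected multigraph, let $\mathsf A$ be the transition matrix and $\mathsf J$ the averaging matrix. The graph is a *$\lambda$-expander* if $\|\mathsf A-\mathsf J\|_{\rm spec}\le\lambda$. We use three known facts, the first two with polynomial-time constructions.

(F1) For each fixed $\lambda>0$, there is a power of eight $d$ such that there are $d$-regular $\lambda$-expanders on $4^j$ vertices for every $j$. These are powers of the Margulis–Gabber–Galil graphs [13, Section 8].

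(F2) For all $r$ and $\lambda\in(0,1)$, the group $\mathbb F_2^r$ has a Cayley graph of degree at most $(2r/\lambda)^2$ that is a $\lambda$-expander [1].

(F3) If $4$ divides $d$, there is a subspace of $\mathbb F_2^d$ of codimension at most $d/4$ whose nonzero vectors have weight at least $d/25$. This is the Gilbert–Varshamov bound.

**Lemma A.1.** *One can construct in polynomial time a set $\mathcal T_0\ni0$ and a list $\mathcal S_0$ in $\mathcal T_0$, both of size $O(N)$, such that $|\mathcal S_0|$ is a power of two and $\omega:=1-\beta_{\mathcal S_0}$ satisfies*

$$0\le_{\mathcal T_0}\omega\le_{\mathcal T_0}1,\qquad\omega/50\le_{\mathcal T_0}\omega^2,\qquad z_i\le_{\mathcal T_0}8N\omega\quad(i=1,\dots,N).$$

*Proof.* Take a $d$-regular $\frac1{50}$-expander from (F1) on $N_0$ vertices, where $N\le N_0<4N$. Its bipartite double cover has $2N_0$ vertices and $N_0d$ edges.

Consider the $\mathbb F_2$-labelings of these edges whose restriction to the edges at each vertex lies in the subspace of (F3). They form a space of dimension at least $N_0d/2\ge N$. Gaussian elimination gives a linear map $z\mapsto(a_e\cdot z)_e$ into this space such that every coordinate unit vector occurs among the $a_e$.

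For an edge $e$ and a vertex $v$, put

$$w_e=\frac{1-\chi_{a_e}}2,\qquad y_v=1-\prod_{e\ni v}(1-w_e).$$

Let $\mathcal S_0$ list, for each vertex $v$, the $2^d$ subset sums of $(a_e)_{e\ni v}$. Then $\omega$ is the average of the $y_v$. Let $\mathcal T_0$ be the union, over all edges $uv$, of the span of the $a_e$ with $e$ incident to $u$ or $v$.

All inequalities between functions below are in the sense of $\le_{\mathcal T_0}$. By (R2), for each vertex $v$ and each edge $e=uv$,

$$0\le y_v\le1,\qquad\frac{y_v}{25}\le\frac1d\sum_{e'\ni v}w_{e'},\qquad w_e\le y_uy_v,\qquad w_e\le y_v .$$

This proves the first assertion. Each $z_i$ equals some $w_e$, and $w_e\le y_v\le2N_0\omega$. This proves the third.

Averaging also gives $\omega/25\le\mathbb E_{uv}\,y_uy_v$, where the mean is over edges. By expansion, the quadratic form

$$(\mathbb E_v\xi_v)^2+\tfrac1{50}\mathbb E_v\xi_v^2-\mathbb E_{uv}\xi_u\xi_v$$

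is nonnegative, so it is a sum of squares of linear forms. Substituting $\xi_v=y_v$ and using $y_v^2=y_v$, we obtain $\mathbb E_{uv}\,y_uy_v\le\omega^2+\omega/50$. The second assertion follows. □

Call a pair $(\mathcal S,\mathcal T)$ *$\lambda$-certified* if $\mathcal T\supseteq\mathcal T_0$ and $\omega\beta_{\mathcal S}^2\le_{\mathcal T}\lambda^2\omega$. We write $j\mathcal T$ for the $j$-fold sumset of $\mathcal T$.

**Lemma A.2.** *Let $(\mathcal S,\mathcal T)$ be $\lambda$-certified, with $\lambda\le1$. Let $s,\ell\ge1$ and $t=(s+1)\ell$. Let $v_1,\dots,v_t$ be the stationary walk on a $d$-regular $\lambda$-expander with vertex set $Y$, where $d\ge2$. Let $b_1,\dots,b_t:Y\to\mathcal S$ be maps such that any $s$ consecutive terms $b_j(v_j)$ are independent and uniform on $\mathcal S$.*

*Let $\mathcal S'$ list the sums $\sum_jb_j(v_j)$ over all $|Y|d^{t-1}$ walks. Then there is an explicit set $\mathcal T'\supseteq\mathcal S'+\mathcal T$ with*

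$$|\mathcal T'|\le|Y|\,d^{\,t}\,(|\mathcal S|+1)^{s+1}\,|\mathcal T|$$

*such that $(\mathcal S',\mathcal T')$ is $((s+1)^2\lambda^s)^\ell$-certified.*

*Proof.* [**Seminorm**]. Let $\mathcal W$ be the set of partial sums $\sum_{i\le j}b_i(v_i)$, $0\le j\le t$, over all walks. Then $|\mathcal W|\le|Y|d^t$. Put

$$\mathcal W'=\mathcal W+(s+1)(\mathcal S\cup\{0\}),\qquad\mathcal T'=\mathcal W'+\mathcal T .$$

Let $\Lambda$ be $\mathcal T'$-positive. By (R1), the form $\Lambda(\omega fg)$ is positive semi-definite on $V_{\mathcal W'}$, and

$$\Lambda(\omega\beta_{\mathcal S}^2f^2)\le\lambda^2\Lambda(\omega f^2),\qquad f\in V_{\mathcal W'}.\tag{A.1}$$

For $x:Y\to V_{\mathcal W'}$, put $\|x\|^2=\mathbb E_v\Lambda(\omega\,x(v)^2)$. This is a Hilbert seminorm. So $\mathsf J$ has norm at most $1$ for it, and $\mathsf E=\mathsf A-\mathsf J$ has norm at most $\lambda$. The maps $(\Pi_jx)(v)=\chi_{b_j(v)}x(v)$ preserve the seminorm whenever the entries stay in $V_{\mathcal W'}$.

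Set $x_0\equiv1$ and $x_j=\Pi_j\mathsf Ax_{j-1}$. The entries of each $x_j$ lie in $V_{\mathcal W}$, and $\mathsf Jx_t\equiv\beta_{\mathcal S'}$.

[**Contraction over $s+1$ steps**]. We claim that $\|x_{j+s+1}\|\le(s+1)^2\lambda^s\|x_j\|$. Shifting the indices of the $\Pi$'s, write

$$x_{j+s+1}=\Pi_{s+1}\mathsf A\cdots\Pi_1\mathsf A\,x_j .$$

Expand each $\mathsf A$ as $\mathsf J+\mathsf E$. The term with no $\mathsf J$ has seminorm at most $\lambda^{s+1}\|x_j\|$.

Group the other terms by the first position $p$ and the last position $q$, counted from the right, at which $\mathsf J$ occurs. Summing a group restores $\mathsf A$ between these positions. As $q-p\le s$, the independence assumption gives, for $p<q$,

$$\mathsf J\,\Pi_{q-1}\mathsf A\cdots\mathsf A\,\Pi_p\,\mathsf J=\beta_{\mathcal S}^{\,q-p}\,\mathsf J .$$

So each group is a product with $q-p$ multiplications by $\beta_{\mathcal S}$ and $s-(q-p)$ factors $\mathsf E$. It has $s+1$ multiplications in all, counting the $\Pi$'s. Hence every intermediate vector has entries in $V_{\mathcal W'}$. By (A.1), the group has seminorm at most $\lambda^s\|x_j\|$. There are $1+\binom{s+2}2\le(s+1)^2$ contributions, and the claim follows.

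[**Conclusion**]. Applying the claim $\ell$ times gives

$$\Lambda(\omega\beta_{\mathcal S'}^2)=\|\mathsf Jx_t\|^2\le((s+1)^2\lambda^s)^{2\ell}\Lambda(\omega).$$

The lemma now follows from (R3). □

*Proof of Proposition 2.1.* [**Constant bias**]. Put $\lambda_0=49/50$ and $\beta=\beta_{\mathcal S_0}=1-\omega$. By Lemma A.1 and (R1),

$$\omega(\lambda_0^2-\beta^2)=(\omega^2-\omega/50)(\lambda_0+1-\omega)\ge_{2\mathcal T_0}0 .$$

Fix an even $h$ with $\lambda_0^h\le1/8$. Let $\mathcal S_1$ list the sums of all $h$-tuples from $\mathcal S_0$, so that $\beta_{\mathcal S_1}=\beta^h$. Multiplying the last inequality by $\sum_{j<h}\lambda_0^{2j}\beta^{2(h-1-j)}$ shows that $(\mathcal S_1,(h+1)\mathcal T_0)$ is $\frac18$-certified. The length $|\mathcal S_1|$ is a power of four.

[**Polynomially small bias**]. Apply Lemma A.2 with $s=1$, $\lambda=1/8$ and $\ell=\lceil\log_2N\rceil$. Use an expander from (F1) on $Y=\mathcal S_1$, and let each $b_j$ be the identity. This gives a $\frac1N$-certified pair $(\mathcal S_2,\mathcal T_2)$ of size $N^{O(1)}$. Moreover, $|\mathcal S_2|=2^e$ with $e=O(\log N)$.

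[**Almost optimal bias**]. Fix an integer $s>2/\varepsilon$. Index $\mathcal S_2$ by $\mathbb F_2^e$, and put $Y=(\mathbb F_2^e)^s$. Take the Cayley graph of (F2) on $Y$ with $\lambda=1/N$. Its degree is at most $(2esN)^2$.

Let $b_j(v)$ be the member of $\mathcal S_2$ indexed by component $j\bmod s$ of $v$. Once the increments of the walk are fixed, $s$ consecutive terms read distinct components of one uniform vector, each shifted by a constant. They are therefore independent and uniform.

Lemma A.2, with a fixed $\ell$, now gives a pair $(\mathcal S,\mathcal T)$. For large $N$, both sizes are at most $N^{C+2(s+1)\ell}$, where $C$ depends on $s$ but not on $\ell$. Put $k=s\ell-1$. As $\mathcal T$ contains $\mathcal T_0$ and $\mathcal S+\mathcal T_0$, Lemmas A.1 and A.2 give, for large $N$,

$$z_i\beta_{\mathcal S}^2\le_{\mathcal T}8N\omega\beta_{\mathcal S}^2\le_{\mathcal T}8N(s+1)^{4\ell}N^{-2s\ell}\,\omega\le_{\mathcal T}N^{-2k}.$$

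Finally, $2(s+1)<(2+\varepsilon)s$. So $C+2(s+1)\ell\le(2+\varepsilon)k$ for all sufficiently large $\ell$. For fixed $s$ and $\ell$, every step takes time polynomial in $N$. □

## References

[1] N. Alon, O. Goldreich, J. Håstad and R. Peralta, Simple constructions of almost $k$-wise independent random variables, *Random Structures Algorithms*, 3 (1992), 289-304.

[2] E. Amaldi and V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, *Theoret. Comput. Sci.*, 209 (1998), 237-260.

[3] P. Awasthi, V. Goyal and B. Y. Lu, On the adaptivity gap in two-stage robust linear optimization under uncertain packing constraints, *Math. Program.*, 173 (2019), 313-352.

[4] A. Beck and A. Ben-Tal, Duality in robust optimization: primal worst equals dual best, *Oper. Res. Lett.*, 37 (2009), 1-6.

[5] A. Ben-Tal and A. Nemirovski, On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty, *SIAM J. Optim.*, 12 (2002), 811-833.

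[6] D. Bertsimas, V. Goyal and B. Y. Lu, A tight characterization of the performance of static solutions in two-stage adjustable robust linear optimization, *Math. Program.*, 150 (2015), 281-319.

[7] V. Bhattiprolu, Inapproximability of $L_1\to L_2$ subspace distortion, arXiv:2611.22531, 2026.

[8] A. Brieden, Geometric optimization problems likely not contained in APX, *Discrete Comput. Geom.*, 28 (2002), 201-209.

[9] J. Briët, O. Regev and R. Saket, Tight hardness of the non-commutative Grothendieck problem, *Theory Comput.*, 13 (2017); arXiv:1412.4413.

[10] H. Fawzi, J. Saunderson and P. A. Parrilo, Sparse sums of squares on finite abelian groups and improved semidefinite lifts, *Math. Program.*, 160 (2016), 149-191.

[11] M. A. Goberna, V. Jeyakumar and G. Li, Calculating radius of robust feasibility of uncertain linear conic programs via semidefinite programs, arXiv:2007.07599, 2020.

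[12] J. W. Helton, I. Klep, S. McCullough and M. Schweighofer, Dilations, linear matrix inequalities, the matrix cube problem and beta distributions, *Mem. Amer. Math. Soc.*, 257 (2019); arXiv:1412.1481.

[13] S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, *Bull. Amer. Math. Soc.*, 43 (2006), 439-561.

[14] F. G. Jeronimo, S. Srivastava and M. Tulsiani, List decoding of Tanner and expander amplified codes from distance certificates, *Proc. 64th IEEE FOCS*, 2023.

[15] V. Jeyakumar and G. Y. Li, Strong duality in robust semi-definite linear programming under data uncertainty, *Optimization*, 63 (2014), 713-733. Numbering follows the preprint of March 1, 2012.

[16] J. Kempe, H. Kobayashi, K. Matsumoto, B. Toner and T. Vidick, Entangled games are hard to approximate, *SIAM J. Comput.*, 40 (2011), 848-877.

[17] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Math. Oper. Res.*, 23 (1998), 339-358.

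[18] S. Richelson and S. Roy, Gilbert and Varshamov meet Johnson: list-decoding explicit nearly-optimal binary codes, *Proc. 64th IEEE FOCS*, 2023.

[19] M. Sipser and D. A. Spielman, Expander codes, *IEEE Trans. Inform. Theory*, 42 (1996), 1710-1722.

[20] A. L. Soyster, Convex programming with set-inclusive constraints and applications to inexact linear programming, *Oper. Res.*, 21 (1973), 1154-1157.

[21] A. Ta-Shma, Explicit, almost optimal, epsilon-balanced codes, *Proc. 49th ACM STOC*, 2017, 238-251.
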